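# A nonconvex separation property with regular normals for all but a few sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jofré and Rivera attached a nonzero multiplier, expressed by limiting normals, to every point of a product of closed sets that a locally Lipschitz mapping $f$ into $\mathbb R^\ell$ sends to the boundary of the image. Under the same finite dimensional hypotheses, we prove that the multiplier can be chosen so that these normals are also weakly regular for all but at most $\ell+m-1$ of those sets which are nearly radial. Here $m$ is the number of independent directions of nonsmoothness of $f$, and $m=0$ for a sum or any $C^1$ mapping. Semialgebraic sets and sets star-shaped about the reference point are nearly radial. For the former, weakly regular normals are Fréchet normals, and for the latter they define supporting hyperplanes. The bound is attained for all $\ell$ and $m$, and near radiality cannot be omitted. We give applications to the Second Welfare Theorem and to multiplier rules.

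**Key words.** Variational analysis – Nonconvex separation – Regular normal – Nearly radial set – Pareto optimum – Multiplier rule

---

## 1. Introduction

Let $Z_1,\dots,Z_n\subseteq\mathbb R^\ell$ be closed sets and let $\bar z_j\in Z_j$ satisfy $\sum\bar z_j\in bd[\sum Z_j]$. When the sets are convex, the Hahn-Banach theorem provides one vector $p\ne0$ that supports each $Z_j$ at $\bar z_j$. Without convexity, the extremal principle of Kruger and Mordukhovich ([15], [17]) provides a common *limiting* normal. Jofré and Rivera ([14], Theorem 1) replaced the sum by a locally Lipschitz mapping $f$ and obtained $p\neq 0$ with

$$0\in\partial(p^tf)(\bar z)+\prod_{j=1}^n\partial d_{Z_j}(\bar z_j).\tag{1}$$

Separation results of this type are also available in Banach spaces and under weaker notions of extremality ([5], [17], and recently [7]).

A limiting normal need not support the set, even to first order. In economic terms, a firm may satisfy (1) and still have a feasible direction along which its profit grows at a positive rate. *Regular* (Fréchet) normals exclude this, but a common regular normal may not exist. In optimization, regular multipliers are obtained under nondegeneracy conditions ([10]), and several stationarity notions lie between the regular and the limiting ones ([3], [11], [13]). To our knowledge, these works do not bound the number of sets for which regularity fails at a degenerate point.

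This paper gives such a bound for the nearly radial sets of Lewis ([16]). This class contains the sets definable in an o-minimal structure, the finite unions of convex sets, and the sets star-shaped about the reference point. Theorem 1 keeps the hypotheses of [14] and the conclusion (1). It adds that the normals in (1) are weakly regular, in the sense of Section 2, for all but $\ell+m-1$ of the nearly radial sets, where $m$ is the rank of nonsmoothness of $f$. In the three classes just named, weakly regular normals are regular. The added assertion has content when more than $\ell+m-1$ of the sets are nearly radial. For a sum there are at most $\ell-1$ exceptions, however large $n$ is. Unlike (1), the assertion does not follow from the failure of metric regularity (Remark 2).

Bounds of this form recall the Shapley-Folkman lemma ([19], [4]). That lemma concerns convex hulls, and our point may be interior to the convex hull of the sum. A closer relative is Bárány's colorful Carathéodory theorem ([2]). The last step of our proof adapts his argument, which combines a nearest point with a representation of minimal support. We also use a penalization in the manner of Ekeland ([9]). The main work is the reduction to cones. The holes in the image can be much smaller than their distance to $f(\bar z)$, and then they disappear on passing to tangent cones.

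Section 3 contains the theorem, its corollaries and the examples of sharpness. Section 4 verifies near radiality in special cases. Sections 5 and 6 treat welfare economics and optimization.

## 2. Preliminaries

All spaces are Euclidean. We write $B(x,r)$ for the closed ball, $B=B(0,1)$, and $d_Z$ for the distance to $Z$. For a closed set $Z$ and $z\in Z$, we denote by $T(Z,z)$ the contingent cone, by $\hat N(Z,z)$ its polar (the regular normal cone), and by $N(Z,z)$ the limiting normal cone. The symbol $\partial$ denotes the limiting subgradient set, and $\operatorname{lip}f(z)$ is the Lipschitz modulus. Limits of sets are taken in the Painlevé-Kuratowski sense. The following facts are in [18], Chapters 4, 6, 8 and 9.

**Proposition 1.** *Let $Z$ be closed, $\bar z\in Z$, and let $f$ be locally Lipschitz.*

- (a) *$\partial d_Z(\bar z)=N(Z,\bar z)\cap B$.*
- (b) *$(\xi,-p)\in N(\operatorname{gph}f,(\bar z,f(\bar z)))$ if and only if $\xi\in\partial(p^tf)(\bar z)$. In that case $\|\xi\|\le\operatorname{lip}f(\bar z)\|p\|$.*
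- (c) *If $w\perp N(Z,\bar z)$, $z^\nu\to\bar z$ in $Z$ and $t_\nu\to0^+$, then $d_Z(z^\nu+t_\nu w)=o(t_\nu)$.*
- (d) *Every sequence of closed sets containing $0$ has a convergent subsequence.*
- (e) *If closed sets $C_\nu$ converge to $C$ and $v\in N(C,x)$, then along a subsequence there are $x^\nu\in C_\nu$ and $v^\nu\in N(C_\nu,x^\nu)$ with $(x^\nu,v^\nu)\to(x,v)$.*
- (f) *If $f$ is real-valued and $\bar z$ minimizes it on $Z$, then $0\in\partial f(\bar z)+N(Z,\bar z)$.*

A closed set $Z$ is *nearly radial* at $\bar z\in Z$ if it satisfies the conditions of the next lemma. The notion is due to Lewis, in the form (a); see [16].

**Lemma 1.** *The following are equivalent.*

- (a) *$d_{T(Z,z)}(\bar z-z)=o(\|z-\bar z\|)$ as $z\to\bar z$ in $Z$.*
- (b) *For each $\epsilon>0$ and all $z\in Z$ near $\bar z$, we have $\langle v,\bar z-z\rangle\le\epsilon\|v\|\|z-\bar z\|$ for every $v\in\hat N(Z,z)$.*
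- (c) *For each $\epsilon>0$ and all $z\in Z$ near $\bar z$, we have $d_Z(z+t(\bar z-z))\le\epsilon t\|z-\bar z\|$ for every $t\in[0,1]$.*

*Proof.* Polarity gives (a) ⇒ (b), and letting $t\to0^+$ gives (c) ⇒ (a).

Assume (b), with $\bar z=0$. For a small $z\in Z$, the function $\phi(t)=d_Z((1-t)z)$ is Lipschitz and $\phi(0)=0$. Let $t\in(0,1)$ be a point of differentiability. If $\phi(t)=0$, then $\phi'(t)=0$. Otherwise, let $y$ be a projection of $x=(1-t)z$ on $Z$ and put $v=(x-y)/\|x-y\|$. Then $v\in\hat N(Z,y)$ and $\|y\|\le2\|x\|$. Since $\phi(s)\le\|(1-s)z-y\|$ with equality at $s=t$,

$$(1-t)\phi'(t)=-\langle v,x\rangle\le-\langle v,y\rangle\le\epsilon\|y\|\le2\epsilon(1-t)\|z\|.$$

Integration gives (c) with $2\epsilon$ in place of $\epsilon$. $\square$

We call $v$ a *weakly regular normal* to $Z$ at $\bar z$, and write $v\in\tilde N(Z,\bar z)$, if

$$\liminf_{r\to0^+}\ \frac1r\max_{z\in Z\cap B(\bar z,r)}\langle v,z-\bar z\rangle=0 .$$

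The same formula with $\limsup$ describes $\hat N(Z,\bar z)$. The set $Z$ is *derivable* at $\bar z$ if $d_Z(\bar z+th)=o(t)$ as $t\to0^+$ for every $h\in T(Z,\bar z)$.

**Lemma 2.** *Let $v\in\tilde N(Z,\bar z)$. Then $\langle v,h\rangle\le0$ whenever $d_Z(\bar z+th)=o(t)$. Consequently:*

- (a) *if $Z$ is derivable at $\bar z$, then $v\in\hat N(Z,\bar z)$;*
- (b) *if $Z$ is star-shaped about $\bar z$, then $\langle v,z-\bar z\rangle\le0$ for all $z\in Z$.*

*Proof.* We may suppose $\|h\|<1$. For every small $r$, the set $Z\cap B(\bar z,r)$ contains a point $\bar z+rh+o(r)$. Hence the lower limit above is at least $\langle v,h\rangle$. Assertion (a) follows, and for (b) we take $h=z-\bar z$. $\square$

**Lemma 3.** *Let $G$ be closed and nearly radial at $0$. Suppose that $r_\nu\to0^+$ and $G/r_\nu\to K$, and consider the closed cone*

$$D=\{h\mid th\in K\text{ for all }t\ge0\}.$$

*Then $N(D,h)\subseteq N(G,0)$ for all $h\in D$. Moreover, if $\langle v,h\rangle\le0$ for all $h\in D$, then $v\in\tilde N(G,0)$.*

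*Proof.* By Lemma 1 (c), $K$ is star-shaped about $0$. Thus the sets $K/k$, $k\in\mathbb N$, decrease and converge to $D$. Two applications of Proposition 1 (e) give the inclusion.

Let $v$ be as stated and let $\delta>0$. By compactness there is $k$ such that $\max\{\langle v,h\rangle\mid h\in(K/k)\cap B\}<\delta$. For large $\nu$, the same inequality holds with $G/(kr_\nu)$ in place of $K/k$. The lower limit defining $\tilde N$ is therefore at most $\delta$. $\square$

The *rank of nonsmoothness* of a locally Lipschitz mapping $f:\mathbb R^d\to\mathbb R^\ell$ at $\bar z$ is the nonnegative integer

$$m(f,\bar z)=\dim\operatorname{span}\{(\xi,p)\mid p\in\mathbb R^\ell,\ \xi\in\partial(p^tf)(\bar z)\}-\ell .$$

*Remark 1.* If $f$ is $C^1$, then $m(f,\bar z)=0$. More generally, let $f(z)=\Phi(z,\psi(g(z)))$, where $\Phi$ and $g:\mathbb R^d\to\mathbb R^s$ are $C^1$ and $\psi$ is locally Lipschitz. The chain rule gives $\partial(p^tf)(\bar z)\subseteq(D_z\Phi)^tp+\operatorname{range}Dg(\bar z)^t$, so $m(f,\bar z)\le s$.

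Finally, we say that $f$ *covers linearly on $Z$ at $\bar z$* if there is $c>0$ such that

$$B(f(\bar z),cr)\subseteq f(Z\cap B(\bar z,r))\quad\text{for all small }r>0 .$$

The center is fixed in this property, which is also called semiregularity ([6]). It fails whenever $f(\bar z)\in bd[f(Z)]$.

## 3. A nonconvex separation property with regular normals

The main result is the following.

**Theorem 1.** *Let $Z_j\subseteq\mathbb R^{d_j}$, $j=1,\dots,n$, be closed sets, let $\bar z\in Z=\prod_jZ_j\subseteq\mathbb R^d$, and let $f:\mathbb R^d\to\mathbb R^\ell$ be locally Lipschitz. Suppose that $f(\bar z)\in bd[f(Z)]$, or only that $f$ does not cover linearly on $Z$ at $\bar z$. Then there exist $p\in\mathbb R^\ell$, $\xi=(\xi_1,\dots,\xi_n)\in\partial(p^tf)(\bar z)$ and $E\subseteq\{1,\dots,n\}$ such that*

$$\|p\|=\frac1{\max\{1,\operatorname{lip}f(\bar z)\}},\qquad|E|\le\ell+m(f,\bar z)-1,$$

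*and*

- (i) *$-\xi_j\in\partial d_{Z_j}(\bar z_j)$ for every $j$;*
- (ii) *$-\xi_j\in\tilde N(Z_j,\bar z_j)$ for every $j\notin E$ such that $Z_j$ is nearly radial at $\bar z_j$.*

Assertion (i) is (1). We deduce the theorem from a statement about sums, in which one distinguished summand will be the graph of $f$.

**Proposition 2.** *Let $G_0,\dots,G_n$ be closed subsets of a Euclidean space, all containing $0$. Suppose that $\Sigma x=\sum_{j=0}^nx_j$ does not cover linearly on $G=\prod_jG_j$ at $0$. Let $S$ be the set of $j\ge1$ such that $G_j$ is nearly radial at $0$. Then there are a unit vector $q\in\bigcap_{j=0}^nN(G_j,0)$ and a set $E\subseteq S$ such that*

$$|E|\le\dim\operatorname{span}N(G_0,0)-1,\qquad q\in\tilde N(G_j,0)\ \text{ for all }j\in S\setminus E .$$

*Proof.* Put $W=N(G_0,0)^\perp$ and $\|x\|_1=\sum_j\|x_j\|$. By hypothesis, there are $R_\nu\to0^+$ and $u_\nu=o(R_\nu)$ such that

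$$\Sigma x\ne u_\nu\quad\text{whenever }x\in G,\ \|x\|_1\le R_\nu.\tag{2}$$

*Step 1: a maximal family of directions.* Call $I\subseteq S$ *admissible* if there are unit vectors $e_i$, $i\in I$, linearly independent modulo $W$, and, along a subsequence, points $y^\nu\in G$ and numbers $\rho_\nu>0$ such that:

- (A1) $y_j^\nu=0$ for $j\in S\setminus I$, and $\|y^\nu\|_1+\rho_\nu=o(R_\nu)$;
- (A2) $\|y_i^\nu\|/\rho_\nu\to\infty$ and $y_i^\nu/\|y_i^\nu\|\to e_i$ for $i\in I$;
- (A3) $\Sigma y^\nu=u_\nu+\rho_\nu e+o(\rho_\nu)$, where $e=\sum_{i\in I}e_i$.

Near radiality only allows us to move toward the origin. Condition (A3) makes the sum overshoot $u_\nu$, so that such moves can later produce corrections of either sign.

The empty set is admissible, with $y^\nu=0$ and $\rho_\nu=(\|u_\nu\|R_\nu)^{1/2}$, which is positive by (2). Fix an admissible set $I$ of largest cardinality, together with its data, and put

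$$L=W+\operatorname{span}\{e_i\mid i\in I\}.$$

*Step 2: choice of a scale.* There are numbers $\alpha_\nu\to0^+$ such that, for large $\nu$, we have $\|\Sigma y^\nu-u_\nu-\rho_\nu e\|\le\alpha_\nu\rho_\nu$ and

$$d_{G_i}(g-\tau e_i)\le\alpha_\nu\tau\quad\text{for }i\in I,\ g\in G_i\cap B(y_i^\nu,(n+2)\rho_\nu),\ 0\le\tau\le2\rho_\nu.\tag{3}$$

Indeed, (A1) and (A2) give $g\to0$, $g/\|g\|\to e_i$ and $\tau/\|g\|\to0$, uniformly over these $g$ and $\tau$. So (3) follows from Lemma 1 (c) with $t=\tau/\|g\|$.

Set $\epsilon_\nu=\sqrt{\alpha_\nu}$. Let $[P_\nu]$ be the problem of minimizing

$$(n+1)\sigma+\|x-y^\nu\|_1$$

over the pairs $(x,\sigma)\in G\times\mathbb R_+$ that satisfy

$$x_j=0\ \ (j\in S\setminus I),\qquad\|\Sigma x-u_\nu-\sigma e\|\le\epsilon_\nu\sigma .$$

For large $\nu$ the pair $(y^\nu,\rho_\nu)$ is feasible. By coercivity there is a solution $(x^\nu,\sigma_\nu)$, and it satisfies

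$$\sigma_\nu\le\rho_\nu,\qquad\|x^\nu-y^\nu\|_1\le(n+1)\rho_\nu.\tag{4}$$

Thus $\|x^\nu\|_1=o(R_\nu)$, and (2) forces $\sigma_\nu>0$ for large $\nu$. Put $r_\nu=\epsilon_\nu\sigma_\nu$. Passing to a subsequence, we may assume that

$$\frac{u_\nu+\sigma_\nu e-\Sigma x^\nu}{r_\nu}\to b,\qquad\frac{G_j-x_j^\nu}{r_\nu}\to K_j\quad(j=0,\dots,n).\tag{5}$$

For $j\in S\setminus I$ we have $x_j^\nu=0$, and we let $D_j\subseteq K_j$ be the cone of Lemma 3. For all other $j$, let $D_j=K_j$. Each $D_j$ is closed and contains $0$. Proposition 1 (c), (e) and Lemma 3 give

$$D_0+W=D_0,\qquad N(D_j,h)\subseteq N(G_j,0)\quad(h\in D_j,\ j=0,\dots,n).\tag{6}$$

*Step 3: the hole survives in the limit.* We claim that

$$b\notin D_0+\dots+D_n+L.\tag{7}$$

We begin with a construction. Fix $h_j\in D_j$ for $j=0,\dots,n$, real numbers $s_i$ for $i\in I$, and $\theta\in\{\frac12,1\}$. There are points $\tilde x^\nu\in G$ such that

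$$\begin{aligned}\tilde x_j^\nu&=x_j^\nu+r_\nu h_j+o(r_\nu)&&(j\notin I),\\ \tilde x_i^\nu&=x_i^\nu+r_\nu(h_i+s_ie_i)-\theta\sigma_\nu e_i+o(r_\nu)&&(i\in I),\end{aligned}\tag{8}$$

and such that $\tilde x_j^\nu=0$ whenever $j\in S\setminus I$ and $h_j=0$.

The first line comes from (5). For the second, use (5) to choose $g=x_i^\nu+r_\nu h_i+o(r_\nu)$ in $G_i$, and take $\tau=\theta\sigma_\nu-s_ir_\nu$. Since $r_\nu=o(\sigma_\nu)$ and (4) holds, estimate (3) applies for large $\nu$. Its error is at most $2\alpha_\nu\sigma_\nu=2\epsilon_\nu r_\nu=o(r_\nu)$.

Adding the relations (8) and using (5), we obtain

$$\Sigma\tilde x^\nu=u_\nu+(1-\theta)\sigma_\nu e+r_\nu\Big(\sum_jh_j+\sum_{i\in I}s_ie_i-b\Big)+o(r_\nu).\tag{9}$$

Now suppose that (7) is false. Choose $h_j\in D_j$ with $b-\sum_jh_j\in L$, in such a way that

$$J=\{j\in S\setminus I\mid h_j\ne0\}$$

has least cardinality. The vectors $h_j$, $j\in J$, are linearly independent modulo $L$. Indeed, a nontrivial relation $\sum_{J}\lambda_jh_j\in L$ would allow us to replace $h_j$ by $(1+t\lambda_j)h_j$, with all factors nonnegative and one of them zero. Since $D_0+W=D_0$, we can modify $h_0$ and write

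$$b=\sum_jh_j+\sum_{i\in I}s_ie_i .$$

*Case $J=\emptyset$.* Take $\theta=\frac12$. By (9), the pair $(\tilde x^\nu,\sigma_\nu/2)$ is feasible for $[P_\nu]$ when $\nu$ is large. By (8), $\|\tilde x^\nu-x^\nu\|_1\le|I|\sigma_\nu/2+o(\sigma_\nu)$. Hence its cost minus the optimal cost is at most

$$-(n+1-|I|)\,\sigma_\nu/2+o(\sigma_\nu)<0,$$

which is impossible.

*Case $J\ne\emptyset$.* Put $e_j=h_j/\|h_j\|$ for $j\in J$, and let $I'=I\cup J$ and $e'=\sum_{i\in I'}e_i$. The vectors $e_i$, $i\in I'$, are linearly independent modulo $W$.

For each $k\in\mathbb N$, apply the construction with $\theta=1$, replacing $s_i$ by $s_i+1/k$ for $i\in I$, and $h_j$ by $h_j+e_j/k\in D_j$ for $j\in J$. Then (9) becomes

$$\Sigma\tilde x^\nu=u_\nu+(r_\nu/k)\,e'+o(r_\nu).$$

Choose $\nu_k>\nu_{k-1}$ so large that, at $\nu=\nu_k$, the remainders here and in (8) have norm at most $r_\nu/k^2$. Call the resulting point $y'_k$, and put $\rho'_k=r_{\nu_k}/k$.

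These data satisfy (A3) along $(\nu_k)$. They satisfy (A1), because $\|y'_k-y^{\nu_k}\|_1=O(\rho_{\nu_k})$, $\rho'_k\le\rho_{\nu_k}$, and the components of $y'_k$ in $S\setminus I'$ vanish. The same two estimates give (A2) for $i\in I$. For $j\in J$, the $j$th component of $y'_k$ is $r_{\nu_k}(h_j+o(1))$, which gives (A2) as well. So $I'$ is admissible, contrary to the choice of $I$. This proves (7).

*Step 4: separation in the limit.* Let $\Pi$ be the orthogonal projection onto $L^\perp$. For $\eta>0$, minimize the coercive function

$$\Psi(h)=\Big\|\Pi\Big(b-\sum_jh_j\Big)\Big\|+\eta\sum_j\|h_j\|$$

over $\prod_jD_j$. By (7), its first term never vanishes on this set. Choose a minimizer $h$ for which $J_\eta=\{j\in S\setminus I\mid h_j\ne0\}$ has least cardinality, and put

$$a=\Pi\Big(b-\sum_jh_j\Big),\qquad q_\eta=a/\|a\|.$$

We show that $a$ and the vectors $\Pi h_j$, $j\in J_\eta$, are linearly independent. Suppose that $\mu a+\sum_{J_\eta}\lambda_j\Pi h_j=0$ is a nontrivial relation. Replacing $h_j$ by $(1+t\lambda_j)h_j$ for $j\in J_\eta$ changes $a$ into $(1+t\mu)a$. The values of $t$ for which all these factors are nonnegative form a closed interval, different from $\mathbb R$, with $0$ in its interior. On this interval $\Psi$ is affine in $t$ and minimal at $0$, so it is constant. At an endpoint some factor vanishes. By (7) it is not $1+t\mu$, and by the minimality of $J_\eta$ it is none of the $1+t\lambda_j$. This contradiction proves the independence. Therefore

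$$|J_\eta|+1\le\dim L^\perp=\dim\operatorname{span}N(G_0,0)-|I|.\tag{10}$$

The first term of $\Psi$ is smooth near $h$, with gradient $-q_\eta$ in each variable. Proposition 1 (f) and (6) give

$$q_\eta\in N(G_j,0)+\eta B\qquad(j=0,\dots,n).$$

If $j\in S\setminus(I\cup J_\eta)$, then $h_j=0$. Varying this component along the rays of $D_j$ gives

$$\langle q_\eta,v\rangle\le\eta\|v\|\qquad(v\in D_j).$$

Let $\eta\to0$ along a sequence for which $J_\eta$ is a fixed set $J^*$ and $q_\eta\to q$. Put $E=I\cup J^*$. Then $q$ is a unit vector belonging to every $N(G_j,0)$, and (10) bounds $|E|$. For $j\in S\setminus E$, Lemma 3 gives $q\in\tilde N(G_j,0)$. $\square$

*Proof of Theorem 1.* After translations, $\bar z=0$ and $f(0)=0$. Let $\iota_j:\mathbb R^{d_j}\to\mathbb R^d$ be the canonical injection. In $\mathbb R^d\times\mathbb R^\ell$ consider

$$G_0=\operatorname{gph}f,\qquad G_j=\{(-\iota_jz_j,0)\mid z_j\in Z_j\}\quad(j\ge1).$$

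A sum of elements of these sets has the form $(x-z,f(x))$ with $z\in Z$. It equals $(0,u)$ only if $f(z)=u$. Hence $\Sigma$ does not cover linearly at $0$. Also, $G_j$ is nearly radial at $0$ exactly when $Z_j$ is, and Proposition 1 (b) gives

$$\dim\operatorname{span}N(G_0,0)=\ell+m(f,0).$$

Let $q=(\xi,-p)$ and $E$ be given by Proposition 2. By Proposition 1 (b), $\xi\in\partial(p^tf)(0)$ and $\|\xi\|\le\operatorname{lip}f(0)\|p\|$, so $p\ne0$. For $j\geq1$, the inclusion $q\in N(G_j,0)$ means $-\xi_j\in N(Z_j,0)$, and the same holds for $\tilde N$. Rescale $q$ so that $p$ has the stated norm. Then $\|\xi\|\le1$, and Proposition 1 (a) completes the proof. $\square$

The case of a sum is the one closest to the Hahn-Banach theorem. From now on, *definable* means definable in a fixed o-minimal structure on the real field, for instance semialgebraic. We use Proposition 3 below, whose proof does not depend on this section.

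**Corollary 1.** *Let $Z_1,\dots,Z_n\subseteq\mathbb R^\ell$ be closed and $\bar z_j\in Z_j$. Suppose that $\sum\bar z_j\in bd[\sum Z_j]$, or only that the sum does not cover linearly at $\bar z$. Then there are a unit vector $p\in\bigcap_j\partial d_{Z_j}(\bar z_j)$ and a set $E$ of at most $\ell-1$ indices such that, for $j\notin E$:*

- (a) *$p\in\tilde N(Z_j,\bar z_j)$ if $Z_j$ is nearly radial at $\bar z_j$;*
- (b) *$p\in\hat N(Z_j,\bar z_j)$ if $Z_j$ is definable;*
- (c) *$\langle p,\bar z_j\rangle=\max_{z\in Z_j}\langle p,z\rangle$ if $Z_j$ is star-shaped about $\bar z_j$.*

*Proof.* Apply Proposition 2 with $G_0=\{0\}$ and $G_j=Z_j-\bar z_j$. Then use Proposition 3 and Lemma 2. $\square$

*Remark 2.* Corollary 1 is also an open mapping theorem. For example, if $\ell$ of the sets are definable and none of their $\ell$ tangent cones lies in a closed half-space, then the sum covers linearly. This is a local, nonlinear analogue of the colorful Carathéodory theorem.

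To compare with (1), take $\ell=n=2$, $\bar z=0$, and let both sets be

$$V=\{(s,t)\in\mathbb R^2\mid t\ge-|s|\}.$$

Here $N(V,0)=\mathbb R_+(1,-1)\cup\mathbb R_+(-1,-1)$ and $\tilde N(V,0)=\{0\}$. So (1) has a nonzero solution, and by the Mordukhovich criterion ([18], Chapter 9) the sum is not metrically regular on $V\times V$ around $0$. However, no solution of (1) satisfies (ii) with $|E|\le1$. Theorem 1 thus shows that every $C^1$ mapping with the same derivative at $0$ as the sum covers linearly on $V\times V$ at $0$.

For a separable mapping, $m(f,\bar z)$ may grow with $n$. The bound $\ell-1$ is recovered by treating each component together with its set.

**Corollary 2.** *In Theorem 1, suppose that $f(z)=\sum_jf_j(z_j)$ with each $f_j$ locally Lipschitz. Then there is $p\ne0$ such that*

$$0\in\partial(p^tf_j)(\bar z_j)+\partial d_{Z_j}(\bar z_j)\quad\text{for every }j,$$

*and such that, for all but at most $\ell-1$ of the indices for which $f_j$ and $Z_j$ are definable,*

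$$\langle p,f_j(z)-f_j(\bar z_j)\rangle\ge-o(\|z-\bar z_j\|)\quad\text{as }z\to\bar z_j\text{ in }Z_j .$$

*Proof.* Let $\Gamma_j=\operatorname{gph}f_j\cap(Z_j\times\mathbb R^\ell)$ and $\gamma_j=(\bar z_j,f_j(\bar z_j))$. Apply Theorem 1 to the linear mapping $(z_j,y_j)_j\mapsto\sum_jy_j$ on $\prod_j\Gamma_j$. We obtain $p\neq0$ with $(0,-p)\in N(\Gamma_j,\gamma_j)$ for all $j$. This normal is regular for all but $\ell-1$ of the definable $\Gamma_j$, which gives the last assertion because $f_j$ is locally Lipschitz.

By Proposition 1 (b), $\operatorname{gph}f_j$ has no nonzero normal of the form $(\xi,0)$. The intersection rule ([18], Theorem 6.42) therefore gives

$$(0,-p)\in N(\operatorname{gph}f_j,\gamma_j)+\big(N(Z_j,\bar z_j)\times\{0\}\big).$$

After decreasing $\|p\|$, the first assertion follows from Proposition 1 (a), (b). $\square$

A tangential statement holds with no assumption on the sets.

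**Corollary 3.** *Let $Z_j\subseteq\mathbb R^{d_j}$ be arbitrary sets, let $f$ be locally Lipschitz, and let $\bar z\in Z$ satisfy $f(\bar z)\in bd[f(Z)]$. Then there are a unit vector $p$, a vector $\xi\in\partial(p^tf)(\bar z)$ and a set $E$ with $|E|\le\ell+m(f,\bar z)-1$ such that $\langle\xi_j,\gamma'(0)\rangle\ge0$ for every $j\notin E$ and every $C^1$ arc $\gamma:[0,1]\to Z_j$ starting at $\bar z_j$.*

*Proof.* Take finitely many such arcs, with $\gamma'(0)\ne0$. As $s\to0^+$ we have

$$\gamma((1-t)s)=\gamma(s)+t(\bar z_j-\gamma(s))+o(ts)$$

uniformly in $t\in[0,1]$. So a short initial piece of each arc is nearly radial at $\bar z_j$. Replace $Z_j$ by the union of $\{\bar z_j\}$ and its pieces. Theorem 1 and Lemma 2 give a triple $(p,\xi,E)$, with $\|p\|=1$ after rescaling, that works for these arcs.

By Proposition 1 (b), the triples with $\|p\|=1$, $\xi\in\partial(p^tf)(\bar z)$ and $|E|\le\ell+m(f,\bar z)-1$ form a compact set. Each arc imposes a closed condition on it, so the finite intersection property gives the result. $\square$

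We close the section with two examples showing the limits of Theorem 1.

*Example 1 (the bound is attained).* Let $\ell\ge1$, $m\ge0$ and $n=\ell+m-1\ge1$. Take $Z_j=V$, $z_j=(s_j,t_j)$, $\bar z=0$ and

$$f(z)=\Big(s_1,\dots,s_{\ell-1},\ \sum_{j=1}^nt_j+\sum_{j=\ell}^n|s_j|\Big).$$

No point $(0,\dots,0,-\tau)$ with $\tau>0$ belongs to $f(Z)$, so $0\in bd[f(Z)]$.

Let $p\ne0$ and $\xi\in\partial(p^tf)(0)$ satisfy (i). For $j<\ell$ we have $\xi_j=(p_j,p_\ell)$, and (i) gives $|p_j|=p_\ell$. Hence $p_\ell\ne0$. The second coordinate of every $\xi_j$ is $p_\ell$, so no $-\xi_j$ belongs to $\tilde N(V,0)=\{0\}$. All $\ell+m-1$ indices are therefore exceptional. Remark 1 gives $m(f,0)\le m$, and Theorem 1 then forces $m(f,0)=m$.

*Example 2 (near radiality cannot be omitted).* Given $n\geq2$, let every $Z_j\subseteq\mathbb R^2$ be the epigraph $C$ of the Lipschitz function

$$\phi(s)=s\sin\Big(\frac{\log|s|}n\Big)+\frac{|s|}2,\qquad\phi(0)=0 .$$

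Suppose that $\sum_js_j=0$ and $M=\max_j|s_j|>0$. Subtracting the zero quantity $\sum_js_j\sin(n^{-1}\log M)$, we get

$$\sum_j\phi(s_j)\ge\frac M2-\frac1n\sum_{s_j\neq0}|s_j|\log\frac M{|s_j|}\ge\frac M2-\frac M{\mathrm e}>0 .$$

Thus $(0,-\tau)\notin\sum Z_j$ for $\tau>0$, and $0\in bd[\sum Z_j]$.

The set $C$ is invariant under dilation by $\mathrm e^{2\pi n}$. Hence any $v\in\tilde N(C,0)$ satisfies $\langle v,z\rangle\le0$ on all of $C$. But $C$ contains positive multiples of $(0,1)$, $(1,-\frac12)$ and $(-1,-\frac12)$, so $v=0$. Weak regularity fails for all $n$ sets, although $\ell+m-1=1$.

## 4. Near radiality in special cases

When a set is both nearly radial and derivable, the normal in Theorem 1 (ii) is regular. This section gives the usual cases in which both properties hold. The near radiality of semialgebraic, convex and amenable sets is due to Lewis and Pang ([16]). We include the short arguments needed here.

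**Proposition 3.** *A closed set $Z$ is nearly radial and derivable at $\bar z\in Z$ in each of the following cases:*

- (a) *$Z$ is star-shaped about $\bar z$;*
- (b) *$Z$ is definable;*
- (c) *$Z$ is a finite union of closed sets, and those containing $\bar z$ have both properties at $\bar z$;*
- (d) *$Z=g^{-1}(D)$, where $g$ is $C^1$, the closed set $D$ has both properties at $g(\bar z)$, and $d_Z(z)\le k\,d_D(g(z))$ for some $k>0$ and all $z$ near $\bar z$.*

*Proof.* Let $\bar z=0$.

(a) The distance in Lemma 1 (c) is zero. If $t_\nu h_\nu\in Z$ with $t_\nu>0$ and $h_\nu\to h$, then $d_Z(th)\le t\|h-h_\nu\|$ for $0\le t\le t_\nu$. This gives derivability.

(b) We use the monotonicity and curve selection theorems ([8]). A definable curve $\gamma$ that tends to $0$ without vanishing can be parametrized near its end by $t=\|\gamma(t)\|$, and it is $C^1$ for small $t>0$. The quotient $\gamma(t)/t$ has a limit. Each coordinate of $\gamma'(t)$ has a limit in $[-\infty,\infty]$, so l'Hôpital's rule gives $\gamma'(t)-\gamma(t)/t\to0$.

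If Lemma 1 (b) fails for some $\epsilon$, curve selection provides such a curve in $Z$ and unit vectors $v(t)\in\hat N(Z,\gamma(t))$ with $\langle v(t),-\gamma(t)/t\rangle>\epsilon$. Both $\pm\gamma'(t)$ are tangent to $Z$ at $\gamma(t)$, so $\langle v(t),\gamma'(t)\rangle=0$. Letting $t\to0$ gives a contradiction.

For a unit vector $h\in T(Z,0)$, apply curve selection to $\{(z,z/\|z\|)\mid z\in Z\setminus\{0\}\}$ at $(0,h)$. It gives a curve in $Z$ with $\gamma(t)/t\to h$, which proves derivability.

(c) Use Lemma 1 (c), and the fact that the contingent cone of a finite union is the union of the contingent cones.

(d) We may assume $g(0)=0$. As $z\to0$, we have $g((1-t)z)=(1-t)g(z)+o(t\|z\|)$ uniformly in $t\in[0,1]$. So for $z\in Z$,

$$d_Z((1-t)z)\le k\,d_D((1-t)g(z))+o(t\|z\|)=o(t\|z\|).$$

If $h\in T(Z,0)$, then $Dg(0)h\in T(D,0)$, and hence $d_Z(th)\le k\,d_D(g(th))=o(t)$. $\square$

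*Remark 3.* Parts (a), (c) and (d) cover finite unions of sets given by $C^1$ equalities and inequalities that satisfy the Mangasarian-Fromovitz condition. The semismooth\* sets of Gfrerer and Outrata ([12]) are also nearly radial, since they satisfy Lemma 1 (b) with an absolute value on the left.

## 5. An application to welfare economics

We use the model of [14], Section 5. There are $\ell$ goods, a total endowment $w$, and finitely many consumers and firms. Consumer $i$ has a closed consumption set $X_i\subseteq\mathbb R^\ell$, and $P_i(\bar x)\subseteq X_i$ is the set of bundles that this consumer strictly prefers at the profile $\bar x$. Firm $j$ has a closed production set $Y_j\subseteq\mathbb R^\ell$.

An allocation $(x,y)\in\prod X_i\times\prod Y_j$ is *feasible* if $\sum x_i-\sum y_j=w$. A feasible allocation $(\bar x,\bar y)$ is a *Pareto optimum* if no feasible $(x,y)$ has $x_i\in clP_i(\bar x)$ for all $i$ and $x_i\in P_i(\bar x)$ for some $i$. The *Asymptotically Included Condition* of [14] requires a consumer $i_0$, a number $\epsilon>0$ and a sequence $h_k\to0$ such that, for large $k$,

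$$-h_k+\sum_i[clP_i(\bar x)\cap B(\bar x_i,\epsilon)]-\sum_j[Y_j\cap B(\bar y_j,\epsilon)]\subseteq P_{i_0}(\bar x)+\sum_{i\ne i_0}clP_i(\bar x)-\sum_jY_j .$$

By the *set* and the *plan* of an agent we mean $clP_i(\bar x)$ and $\bar x_i$ for a consumer, and $Y_j$ and $\bar y_j$ for a firm.

**Theorem 2.** *Let $(\bar x,\bar y)$ be a Pareto optimum that satisfies the Asymptotically Included Condition, with $\bar x_i\in clP_i(\bar x)$ for all $i$. Then there is a unit price vector $p$ such that*

$$p\in\bigcap_j\partial d_{Y_j}(\bar y_j),\qquad-p\in\bigcap_i\partial d_{clP_i(\bar x)}(\bar x_i),$$

*and such that all but at most $\ell-1$ of the agents whose sets are nearly radial at their plans satisfy, respectively,*

$$p\in\tilde N(Y_j,\bar y_j),\qquad-p\in\tilde N(clP_i(\bar x),\bar x_i).$$

*Proof.* By Pareto optimality, $w$ does not belong to the right-hand side of the inclusion above. So for large $k$, the point $w+h_k$ is not of the form $\sum x_i-\sum y_j$ with $x_i\in clP_i(\bar x)\cap B(\bar x_i,\epsilon)$ and $y_j\in Y_j\cap B(\bar y_j,\epsilon)$. Thus the sum over the sets $-clP_i(\bar x)$ and $Y_j$ does not cover linearly at $((-\bar x_i),(\bar y_j))$. Corollary 1 gives the result. $\square$

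*Remark 4.* The first display is Theorem 2 of [14]. By Lemma 2 and Proposition 3, the second has the following consequences, whatever the number of agents.

- If all the agents' sets are definable, at most $\ell-1$ agents have a tangent direction that raises profit or lowers expenditure at a positive rate.
- If each set is star-shaped about the agent's plan, all but at most $\ell-1$ agents globally maximize profit or minimize expenditure over their sets.

A count in terms of the number of goods also appears in Anderson's theorem for nonconvex exchange economies ([1]). That theorem supports another allocation, which most agents find indifferent to the given optimum. Theorem 2 concerns the given allocation.

## 6. An application to optimization: multipliers for coupled blocks

Let $\varphi:\mathbb R^d\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R^s$ be $C^1$, and let $K\subseteq\mathbb R^s$ and $Z_j\subseteq\mathbb R^{d_j}$ be closed. Consider the problem

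$$[P]\qquad\min\ \varphi(z)\quad\text{subject to}\quad g(z)\in K,\quad z_j\in Z_j\ \ (j=1,\dots,n),$$

with Lagrangian $\mathcal L=\lambda_0\varphi+\lambda^tg$.

**Proposition 4.** *If $\bar z$ is a local solution of $[P]$, then there is $(\lambda_0,\lambda)\ne0$ with $\lambda_0\ge0$ and $\lambda\in N(K,g(\bar z))$ such that:*

- (a) *$-\nabla_{z_j}\mathcal L(\bar z)\in N(Z_j,\bar z_j)$ for every $j$;*
- (b) *$-\nabla_{z_j}\mathcal L(\bar z)\in\hat N(Z_j,\bar z_j)$ for all but at most $s$ of the indices for which $Z_j$ is nearly radial and derivable at $\bar z_j$.*

*Proof.* Consider the $C^1$ mapping $f(z,y,t)=(\varphi(z)+t,\ g(z)-y)$ on $Z\times K\times\mathbb R_+$. Near $(\bar z,g(\bar z),0)$ it omits the values $(\varphi(\bar z)-\tau,0)$, $\tau>0$. Apply Theorem 1 with $\ell=s+1$ and $m=0$, and write $p=(\lambda_0,\lambda)$. Then $\xi=(\nabla\mathcal L(\bar z),-\lambda,\lambda_0)$. Assertion (i) gives (a) and the conditions on $\lambda_0$ and $\lambda$. Assertion (ii) and Lemma 2 give (b). $\square$

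*Remark 5.* Proposition 4 requires no qualification condition. If (a) admits no singular multiplier, that is, no nonzero $\lambda\in N(K,g(\bar z))$ with $\lambda_0=0$, then we can take $\lambda_0=1$.
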